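# The Oracle Complexity of Muller Objectives on Polytopic Robust MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a robust Markov decision process (RMDP), an adversary picks each transition distribution from an uncertainty set. Asadi et al. (2025) study whether a parity objective can be met with probability 1, accessing the model through two one-step oracles. We ask how many oracle calls are needed for a Muller objective, a class that includes parity, Rabin and Streett objectives.

Fix any nontrivial Muller condition over $\kappa$ colours whose Zielonka tree has $\ell$ leaves and height $h$. On polytopic RMDPs with $n\ge 4\kappa^2+96$ states, every deterministic algorithm needs $\Omega(\ell n^2)$ calls. For Rabin and Streett conditions with $k$ pairs, the bound is $\Omega(k!\,n^2)$ and also holds for randomized algorithms. Conversely, $O(h\,\ell n^2\log(n\ell))$ calls suffice. The factor $h$ disappears with a slightly stronger oracle, against which the lower bounds still hold. Hence the factor $\ell$ introduced by translating to parity is unavoidable for deterministic algorithms, for every condition, but it has to be paid only once. Our upper bound counts calls only, not the computation between them.

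## 1. Introduction

**Robust MDPs and Oracles.** RMDPs model decisions under imprecisely known transition probabilities (Iyengar, 2005; Nilim & El Ghaoui, 2005). An uncertainty set can have exponentially many vertices, so algorithms avoid listing them. Asadi et al. (2025) instead assume oracles that tell whether a player can force a set of states to be hit in one step with positive probability. On $n$ states, their algorithms make $O(n^3)$ calls for almost-sure reachability and quasi-polynomially many for almost-sure parity. They give no lower bounds.

**Parity vs Muller Objectives.** Other $\omega$-regular objectives enter this framework through a product with a deterministic parity automaton. For a Muller condition, the smallest such automaton has one state for each of the $\ell$ leaves of the Zielonka tree (Casares et al., 2021). For $k$ strong fairness constraints, $\ell=k!$. The product has $\ell n$ states, so even a quadratic bound for parity gives $\ell^2n^2$ calls. It is not evident that any of this overhead is needed. Computation between calls is free, so the NP-hardness of Rabin games does not imply an oracle lower bound.

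**Contributions.** We consider polytopic RMDPs and an arbitrary nontrivial Muller condition with $\kappa$ colours, $\ell$ leaves and height $h$.

1. For $n\ge4\kappa^2+96$, deterministic algorithms need $\Omega(\ell n^2)$ calls to distinguish value 0 from value 1 (Theorem 3.5). For Rabin and Streett conditions, so do randomized algorithms. Two actions per state suffice if the empty set of colours is losing for the agent. Otherwise our instances have exponentially many actions.
2. A factorial lower bound holds on succinct instances too. Rabin objectives need $k!/6$ calls on RMDPs with $O(k^2)$ states whose only uncertainty is one $L_1$ ball (Theorem 3.6).
3. The whole almost-sure winning region can be computed with $O(\ell n^2\log(n\ell h+2))$ calls to an *ordered* oracle, each of which costs $O(h)$ calls to the original oracles (Theorem 4.6). The lower bounds allow the ordered oracle as well.

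Thus, for $n\ge 4\kappa^2+96$, the deterministic complexity of each condition is determined up to a factor $O(\log(n\ell))$ with the ordered oracle, and up to $O(h\log(n\ell))$ without it.

**Technical Novelty.**

1. The lower bound hides a separate search problem of cost $\Omega(n^2)$ behind every leaf. All $\ell$ problems share the same states, so $\ell$ can be far larger than $n$.
2. The upper bound eliminates candidate certificates. An argument in the style of Hall's theorem finds a call that is informative whatever its answer. A certificate can have about $\ell n$ entries, and counting candidates would cost a second factor $\ell$. We avoid this by measuring the entropy of random partial views of a certificate.

**Related Works on Robust MDPs.** Chatterjee et al. (2024) reduce polytopic RMDPs to stochastic games by listing vertices. Asadi et al. (2026) solve quantitative parity on polytopic RMDPs, using the qualitative algorithm as a subroutine. Neither work gives oracle lower bounds.

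**Related Works on Muller Games and Black-Box Fixpoints.** Under the Exponential Time Hypothesis, explicit Rabin games cannot be solved in time $2^{o(k\log k)}n^{O(1)}$ (Calude et al., 2022; Casares et al., 2024). Majumdar et al. (2024) solve them with dependence $(k!)^{1+o(1)}$. Hausmann et al. (2024) derive fixpoint equations from Zielonka trees. Hausmann et al. (2026) obtain bounds for Streett and Emerson–Lei games in which a factorial is multiplied by the size of a universal tree, which is quasi-polynomial in general.

The closest query bounds concern a single chain of $d$ nested fixpoints, which corresponds to $\ell=1$. Parys (2013) gives a lower bound of $\Omega(n^2/\log n)$ in a model where one query evaluates all states. Jha & Chalasani (2026) give an upper bound of $O(n^2\log(nd+2))$, which becomes quadratic in $\ell$ on the product. We take the idea of eliminating candidates by balanced queries from them and from Chen et al. (2024).

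Our certificates combine three known ingredients: ranking functions (Klarlund & Kozen, 1991), round-robin memory (Dziembowski et al., 1997), and the one-step condition for almost-sure winning (de Alfaro & Henzinger, 2000; Chatterjee et al., 2003).

## 2. Model Definition and Preliminaries

**Robust MDPs.** An RMDP $\mathcal M=(\mathcal S,\mathcal A,\mathcal P)$ has $n$ states and a finite nonempty set $\mathcal A(s)$ of actions at each state. Each $a\in\mathcal A(s)$ has a nonempty set $\mathcal P(s,a)\subseteq\Delta(\mathcal S)$ of distributions. The RMDP is *polytopic* if all these sets are polytopes.

At state $s$, the agent $\mathscr A$ picks $a$. The environment $\mathscr E$ then picks $\delta\in\mathcal P(s,a)$, and the next state is drawn from $\delta$. Policies may depend on the history, and the agent may randomize. We write $P$ for either player and $Q$ for the other.

**Operations over RMDPs.** We use the two operations of Asadi et al. (2025).

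- The *deletion* $\mathcal M\setminus B$ removes the states of $B$ and every action that has a distribution with $\delta[B]>0$.
- The *restriction* $\mathcal M_{|B}$ keeps the states of $B$ and the distributions with $\delta[B]=1$. It removes the actions that have no distribution left.

A *sub-RMDP* is the result of any sequence of these operations. It may have states without actions.

**Oracles.** The *force oracles* can be called on every sub-RMDP:
$$
\begin{aligned}
\mathit{force}_{\mathscr A}(s,B)&\iff \exists a\in\mathcal A(s)\ \forall\delta\in\mathcal P(s,a):\ \delta[B]>0,\\
\mathit{force}_{\mathscr E}(s,B)&\iff \forall a\in\mathcal A(s)\ \exists\delta\in\mathcal P(s,a):\ \delta[B]>0.
\end{aligned}
$$
Given $\theta\colon\mathcal S\to\{0,1,2,\dots\}$, the *level* of $\delta$ is $\theta(\delta)=\min\{\theta(t):t\in\operatorname{supp}\delta\}$. The *ordered oracle* of $\mathcal M$ is
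$$
\mathit{first}(s,\theta)\iff\exists a\in\mathcal A(s)\ \forall\delta\in\mathcal P(s,a):\ \theta(\delta)\text{ is odd}.
$$

**Objectives and Values.** A *Muller condition* is a family $\mathcal F\subseteq2^C$ over a set $C$ of $\kappa$ colours. It is *nontrivial* if $\varnothing\ne\mathcal F\ne2^C$. Sets in $\mathcal F$ are *winning for the agent*, and all other sets are winning for the environment.

Each state carries a possibly empty set of colours $\chi(s)\subseteq C$. The winner of a run is the winner of the set of colours that occur infinitely often. The *value* of a state is the supremum over agent policies of the infimum over environment policies of the probability that the agent wins. A state is *almost-sure winning* if one agent policy guarantees probability 1.

**Zielonka Trees.** The Zielonka tree of $\mathcal F$ (Zielonka, 1998) labels each node $v$ with a set $C_v\subseteq C$. The root has depth 0 and label $C$. The children of $v$ are labelled by the maximal subsets of $C_v$ whose winner differs from that of $C_v$. We write $\ell$ for the number of leaves and $h\le\kappa$ for the height.

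- A *$P$-node*, or a node *owned* by $P$, is one whose label is winning for the opponent of $P$.
- The *anchor* of $D\subseteq C$ on a leaf $\lambda$ is the deepest node on the branch to $\lambda$ whose label contains $D$.
- A *$P$-selector* picks one child of each inner $P$-node. A node is *compatible* with it if the path from the root to that node follows these picks.

In the *tree game*, each leaf is assigned to a player. A token descends from the root, moved by the owner of the current node, and the final leaf decides the winner. This is a read-once AND/OR formula. Let $R(\mathcal F)$ be the number of leaves that a randomized algorithm with error at most $1/3$ must read, in the worst case, to find the winner.

**Example.** The Rabin condition with $k$ pairs has colours $g_1,b_1,\dots,g_k,b_k$. It accepts a set that, for some $i$, contains $g_i$ but not $b_i$. The root has children $C\setminus\{b_i\}$. Each of them has the single child $C\setminus\{b_i,g_i\}$, below which the pattern repeats. So $\ell=k!$ and $h=2k$. The agent wins the tree game exactly when some leaf is assigned to the agent, and hence $R(\mathcal F)\ge k!/3$. The Streett condition is the complement and has the same parameters.

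**Problem Statement.** An algorithm knows $\mathcal S$, $\chi$, $\mathcal F$ and a state $s_0$. It learns about transitions only through the oracles, and must decide whether $s_0$ is almost-sure winning. Its cost is its worst-case number of calls.

**Remark.** Some assumption beyond compactness is needed for this problem to be solvable. Take states $s,x,y$ with priorities $0,1,2$, where the agent wants the largest recurring priority to be even. States $x$ and $y$ return to $s$. The only action at $s$ moves to $x$ with probability $p$, moves to $y$ with probability $q$, and otherwise stays.

The sets $\{0\le q=p\le\frac12\}$ and $\{p^2\le q\le p\le\frac12\}$ have the same supports, so all oracle answers agree. With the first set, the conditional Borel–Cantelli lemma (Appendix A) shows that almost surely $y$ recurs whenever $x$ does, so the value is 1. With the second, playing $p=1/(i+1)$ and $q=p^2$ at the $i$-th visit gives value 0. The parity theorem of Asadi et al. (2025, Theorem 3.5) therefore also needs an additional assumption. We assume polytopes throughout.

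## 3. Lower Bounds

We encode the tree game in an RMDP so that reading one leaf costs $\Omega(n^2)$ calls. The proofs for this section are in Appendices A and B.

### 3.1. The Construction

Let $\mathcal F$ be nontrivial. Call the player for whom $\varnothing$ is winning the *blocker*, and the other player the *seeker*. Let $\mathcal D$ consist of all sets of one or two colours. For a leaf $\lambda$, put
$$
B_\lambda=\{D\in\mathcal D:\text{the label of the anchor of $D$ on $\lambda$ is winning for the seeker}\}.
$$

**Lemma 3.1.** *The sets $B_\lambda$ are nonempty, and $B_\lambda\not\subseteq B_{\lambda'}$ whenever $\lambda\ne\lambda'$.*

**States.** Fix $r\ge1$. There is a *hub* $s_0$ and a set $W$ of $12r$ *work states*. Each $D\in\mathcal D$ has a *gate*, also denoted by $D$, and an *exit* $x_D$. Deterministic actions lead from $D$ to $x_D$ and from $x_D$ to $s_0$. We set $\chi(x_D)=D$ and leave all other states uncoloured. This gives $12r+\kappa^2+\kappa+1$ states. Write $N=\mathcal D\cup W$.

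**Hidden Data.** Each leaf $\lambda$ has a bit $z_\lambda$, which is 1 if the leaf is assigned to the seeker and 0 otherwise. It also has a sequence $\pi_\lambda(1),\dots,\pi_\lambda(r)$ of distinct work states. Let $\Pi_\lambda^i=\{\pi_\lambda(1),\dots,\pi_\lambda(i)\}$.

For $s\in W\cup\{s_0\}$, we define $f_s\colon2^N\to\{0,1\}$. Given $Y\subseteq\mathcal D$ and $X\subseteq W$, let $f_s(Y\cup X)=1$ exactly when one of the following holds:

- (a) $|X|>r$, or $Y\supsetneq B_\lambda$ for some $\lambda$;
- (b) $Y=B_\lambda$, $s=\pi_\lambda(i)$ and $X\supseteq\Pi_\lambda^{i-1}$, for some $\lambda$ and $i$;
- (c) $Y=B_\lambda$, $s=s_0$, $X\supseteq\Pi_\lambda^r$ and $z_\lambda=1$, for some $\lambda$.

The function $f_s$ is monotone, with $f_s(\varnothing)=0$ and $f_s(N)=1$. Call $U\subseteq N$ an *offer* at $s$ if $f_s(N\setminus U)=0$. The offers form an upward-closed family of nonempty sets that includes $N$. Moreover, $f_s(T)=1$ if and only if every offer at $s$ meets $T$.

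**Transitions.** At $s\in W\cup\{s_0\}$, the blocker chooses an offer, as follows.

- *Case I: the agent is the seeker.* State $s$ has an action *go*, whose uncertainty set is the convex hull of the uniform distributions on the offers. The hub, the work states and the gates also have an action *restart*, which leads to $s_0$.
- *Case II: the agent is the blocker.* State $s$ has an action for each offer $U$, with uncertainty set $\Delta(U)$. We add copies of the action for $N$ so that the number of actions is independent of the hidden data.

**Lemma 3.2.** *The winner of the tree game given by $z$ has a policy that wins from $s_0$ with probability 1.*

### 3.2. Counting Calls

A *probe* is an evaluation of some $f_s$ on one set. The next lemma shows that calls on sub-RMDPs are no more useful than probes.

**Lemma 3.3.** *Every call to a force oracle or to the ordered oracle can be answered with at most two probes.*

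The answer to a probe is independent of the hidden data unless the probe is $f_s(B_\lambda\cup X)$ with $|X|\le r$. Such a probe is a *hit of length $i$* in two situations:

- $s=\pi_\lambda(i)$ and $X\supseteq\Pi_\lambda^{i-1}$;
- $s=s_0$, $i=r$ and $X=\Pi_\lambda^r$.

If it is not a hit, its answer is 0. After a hit of length $i$, we *disclose* $\pi_\lambda(1),\dots,\pi_\lambda(i)$ to the algorithm. If $i=r$, we also disclose $z_\lambda$. The disclosed data determine all answers given so far.

**Lemma 3.4.** *Choose the sequences $\pi_\lambda$ independently and uniformly at random. Let each bit $z_\lambda$ be set, on its first disclosure, by a deterministic rule applied to the execution so far. For every integer $b\ge1$, a deterministic algorithm with at most $br^2$ probes has $b$ or more bits disclosed with probability at most $2^{-br}$.*

**Theorem 3.5.** *Let $\mathcal F$ be a nontrivial Muller condition, let $n\ge4\kappa^2+96$, and let $r=\lfloor n/24\rfloor$. There is a family of polytopic RMDPs on the same $n$ coloured states, in each of which $s_0$ is almost-sure winning or has value 0. For algorithms that distinguish these cases using the force oracles and the ordered oracle:*

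1. *(Deterministic Complexity) every deterministic algorithm needs more than $\ell r^2/2$ calls;*
2. *(Randomized Complexity) every algorithm with error at most $1/3$ needs at least $R(\mathcal F)\,r^2/6$ calls.*

*If $\varnothing\notin\mathcal F$, every state in the family has at most two actions.*

### 3.3. A Single $L_1$ Ball

The polytopes above may have long descriptions. The factorial cost of Rabin objectives does not depend on this. Below, an $L_1$ ball is taken inside the simplex over the support of its centre, as in the second variant of Asadi et al. (2025, Appendix A).

**Theorem 3.6.** *For $k\ge2$, deciding the Rabin condition with $k$ pairs almost surely, with error at most $1/3$, needs at least $k!/6$ calls to the force and ordered oracles. This holds on RMDPs with $4k^2+2k+1$ states and at most two actions per state, in which all state-action pairs but one are deterministic. The remaining uncertainty set is an $L_1$ ball whose radius and centre coordinates are rationals with $O(\log k)$ bits.*

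## 4. Algorithm

We now show that Theorem 3.5 is nearly tight for every condition. The proofs for this section are in Appendices C and D.

We may assume that $C\in\mathcal F$. Otherwise, add a colour that no state carries and accept every set containing it. This adds a new root with a single child. In both cases the tree has $\ell$ leaves and height at most $h+1$.

Call odd numbers *good for the agent* and even numbers *good for the environment*. A number that is good for one player is *bad* for the other. The depth of each node is now good for its owner.

### 4.1. Tests

A *test* is a triple $(s,\lambda,\theta)$ of a state, a leaf and a map $\theta\colon\mathcal S\to\{0,1,\dots,\infty\}$ with $\theta(s)=\infty$. Let $p(s,\lambda)$ be the depth of the anchor of $\chi(s)$ on $\lambda$, and define the truncation $\bar\theta=\min(\theta,p(s,\lambda)+1)$. The agent *wins* the test if $\mathit{first}(s,\bar\theta)$ holds. Otherwise the environment wins it.

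Let $\preceq_{\mathscr A}$ be the order
$$
0\prec2\prec4\prec\dots\prec\infty\prec\dots\prec5\prec3\prec1,
$$
and let $\preceq_{\mathscr E}$ be its reverse. Maps are compared pointwise.

**Lemma 4.1.**

1. *(Monotonicity) If $P$ wins $(s,\lambda,\theta')$ and $\theta'\preceq_P\theta$, then $P$ wins $(s,\lambda,\theta)$.*
2. *(Simulation) A test can be decided with at most $(h+3)/2$ force calls.*

### 4.2. Certificates

A *$P$-certificate* $e$ has a domain $\operatorname{dom}(e)\subseteq\mathcal S$. Its remaining data are specified from the root downwards.

- Every state of the domain *uses* the root.
- A state that uses a $Q$-node uses all its children.
- A state $s$ that uses a $P$-node $v$ has a *rank* $\operatorname{rk}_v(s)\in\{1,\dots,n\}$. If $v$ is inner, $s$ also *chooses* one child, and uses only that child.

Two states using an inner $P$-node $v$ must make the same choice there if their ranks agree at all $P$-nodes from the root to $v$, inclusive.

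For each state $s$ and each leaf $\lambda$ that it uses, the certificate has one *demand* $(s,\lambda,\theta)$. For $t\notin\operatorname{dom}(e)$, the value $\theta(t)$ is the worst level for $P$: it is 0 for the agent and 1 for the environment. For $t\in\operatorname{dom}(e)$, compare the ranks of $s$ and $t$ along the branch to $\lambda$, and set
$$
\theta(t)=\begin{cases}
j&\text{if they first differ at depth $j$, and $t$ has the lower rank},\\
j+1&\text{if they first differ at depth $j$, and $t$ has the higher rank},\\
\infty&\text{if they never differ.}
\end{cases}
$$
This is well defined, because $t$ follows the branch for as long as the ranks agree. The certificate is *valid* if $P$ wins all its demands.

**Lemma 4.2.** *There are a valid agent certificate and a valid environment certificate whose domains partition $\mathcal S$.*

**Lemma 4.3.** *In a polytopic RMDP, every state in the domain of a valid agent certificate is almost-sure winning. Every state in the domain of a valid environment certificate has value less than 1.*

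### 4.3. Eliminating Certificates

A *conflict* is a pair $(e_{\mathscr A},e_{\mathscr E})$ of certificates whose domains intersect. A test $(s,\lambda,\theta)$ *threatens* a $P$-certificate if the certificate has a demand $(s,\lambda,\theta')$ with $\theta'\preceq_P\theta$. If $P$ loses the test, every $P$-certificate that it threatens is invalid, by Lemma 4.1.

Let $\ell(v)$ be the number of leaves in the subtree of $v$. The *random $P$-selector* picks the child $w$ of each inner $P$-node $v$ with probability $\ell(w)/\ell(v)$, independently. Let $\alpha_P(v)$ be the probability that $v$ is compatible with it. The probabilities along a branch telescope, so
$$
\alpha_{\mathscr A}(\lambda)\,\alpha_{\mathscr E}(\lambda)=1/\ell\qquad\text{for every leaf }\lambda. \tag{1}
$$

**Lemma 4.4.** *For every distribution on conflicts $(e_{\mathscr A},e_{\mathscr E})$, there is a test $(s,\lambda,\theta)$ that, for both players $P$, threatens $e_P$ with probability at least $\alpha_P(\lambda)/n$.*

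For a $P$-certificate $e$ and a $Q$-selector $\tau$, let $\operatorname{view}_\tau(e)$ be the set of demands of $e$ whose leaf is compatible with $\tau$.

**Lemma 4.5.** *For each $\tau$, there are at most $\big(n(\ell+1)(h+3)\big)^n$ different views.*

For a distribution $\mu$ on conflicts, define
$$
\Phi(\mu)=\sum_{P\in\{\mathscr A,\mathscr E\}}\mathbb E_\tau\Big[H_\mu\big(\operatorname{view}_\tau(e_P)\big)\Big].
$$
Here $\tau$ is the random selector of the opponent of $P$, and $H_\mu$ is Shannon entropy under $\mu$, with natural logarithms.

> **Algorithm 1.** $\mathit{ASMuller}(\mathcal M,\chi,\mathcal F)$
>
> 1. For each player $P$, let $\mathcal C_P$ be the set of all $P$-certificates.
> 2. While $\mathcal C_{\mathscr A}\times\mathcal C_{\mathscr E}$ contains a conflict:
>    - choose a distribution $\mu$ on these conflicts that maximizes $\Phi$;
>    - run the test that Lemma 4.4 gives for $\mu$, and let $P$ be its loser;
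>    - remove from $\mathcal C_P$ all certificates that the test threatens.
> 3. Return the union of the domains of the certificates in $\mathcal C_{\mathscr A}$.

Informally, a test removes probability mass at least $\alpha_P(\lambda)/n$, and the removal is visible in a fraction $\alpha_Q(\lambda)$ of the views. By (1), the potential drops by at least $1/(\ell n)$, whichever player loses.

**Theorem 4.6.** *For every Muller condition and every polytopic RMDP with $n$ states:*

1. *(Correctness) Algorithm 1 returns the set of almost-sure winning states, which is also the set of states of value 1;*
2. *(Oracle Complexity) it runs at most $2\ell n^2\ln\big(n(\ell+1)(h+3)\big)+1$ tests, each of which takes one ordered call or at most $(h+3)/2$ force calls.*

Theorems 3.5 and 4.6, with the example of Section 2, give the following.

**Corollary 4.7.** *Consider Rabin or Streett objectives with $k$ pairs on polytopic RMDPs with $n\ge16k^2+96$ states. Randomized algorithms need $\Omega(k!\,n^2)$ force calls, and $O\big(k!\,n^2\,k\log(n\,k!)\big)$ force calls suffice deterministically.*

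## 5. Conclusion and Future Work

On polytopic RMDPs with at least $4\kappa^2+96$ states, every nontrivial Muller condition has deterministic oracle complexity $\ell n^2$, up to a logarithmic factor and, for the force oracles, a factor $h$. Three questions remain open. The first is whether the factor $h$ is necessary. The second is the randomized complexity when both players branch in the Zielonka tree, since randomization can speed up the evaluation of AND/OR trees (Saks & Wigderson, 1986). The third is whether our number of calls can be achieved with computation polynomial in $\ell$, $h$ and $n$.

## A. Proofs of Lemmas 3.1–3.3

We first record two standard tools. The *conditional Borel–Cantelli lemma* (Durrett, 2019) concerns events adapted to a filtration. It states that, almost surely, infinitely many of them occur if and only if the sum of their conditional probabilities given the past diverges.

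The second tool is the round-robin argument. To *advance* a pointer at a node is to move it to the next child in a fixed cyclic order.

**Lemma A.1.** *Let $u$ be a node and let $D_0,D_1,\ldots\subseteq C_u$. Suppose that $u$ is a leaf, or that a pointer at $u$ is advanced infinitely often, and only at steps $i$ where $D_i$ is not contained in the label of the current child. Then the set of colours occurring in infinitely many $D_i$ has the same winner as $C_u$.*

*Proof.* For each child $w$, infinitely many $D_i$ contain a colour outside $C_w$. So the set of recurring colours lies in $C_u$ and in no child's label. Every subset of $C_u$ with the opposite winner lies in some child's label. ∎

**Proof of Lemma 3.1.** Since $\mathcal F$ is nontrivial, every branch has at least two nodes. So it contains a node $u$ whose label is winning for the seeker. This node is not a leaf, because $\varnothing$ is winning for the blocker. If $c\in C_u$ lies outside the next label on the branch to $\lambda$, then $\{c\}\in B_\lambda$.

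Now let the branches to $\lambda\neq\lambda'$ separate at $u$, continuing to its children $w$ and $w'$. By maximality, there is $c\in C_w\setminus C_{w'}$. Choose $c'\in C_w$ outside the label that follows $w$ on the branch to $\lambda$, or let $c'=c$ if $w$ is a leaf. Then $D=\{c,c'\}$ has anchor $w$ on $\lambda$ and anchor $u$ on $\lambda'$. Symmetrically, some $D'\in\mathcal D$ has anchor $u$ on $\lambda$ and anchor $w'$ on $\lambda'$.

If $C_u$ is winning for the seeker, then $D'\in B_\lambda\setminus B_{\lambda'}$. Otherwise $D\in B_\lambda\setminus B_{\lambda'}$. ∎

**Proof of Lemma 3.2.** A *round* starts at the hub and ends at the next exit. Fix a leaf $\lambda$ assigned to player $P$. We claim that $P$ can ensure, almost surely, one of two outcomes:

- the round never ends and $P$ wins the run; or
- the round ends at some $x_D$, where the label of the anchor of $D$ on $\lambda$ is winning for $P$.

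Put $T=B_\lambda\cup\Pi_\lambda^r$.

Suppose that $z_\lambda=1$, so $P$ is the seeker. By (c), every offer at the hub meets $T$. By (b), every offer at $\pi_\lambda(i)$ meets $B_\lambda\cup\Pi_\lambda^{i-1}$. In Case II, the environment always moves to a state in this intersection, and reaches a gate in $B_\lambda$ within $r+1$ steps. In Case I, each *go* makes such a move with probability at least $1/|N|$. The agent restarts whenever it fails to do so. Almost surely, the agent reaches a gate in $B_\lambda$ and takes its exit.

Suppose that $z_\lambda=0$, so $P$ is the blocker. By Lemma 3.1, $f_s(T)=0$ at the hub and at every work state outside $\Pi_\lambda^r$. The blocker always offers $N\setminus T$, so the round avoids $T$. Either it remains uncoloured forever, or it ends at $x_D$ with $D\notin B_\lambda$. This proves the claim.

Now let $P$ win the tree game, and fix a $P$-selector whose compatible leaves are all assigned to $P$. The policy keeps a $Q$-selector $\tau$ in memory. The two selectors determine a leaf $\lambda$, and $P$ plays one round for $\lambda$ as in the claim. If the round ends at $x_D$, the anchor of $D$ is a $Q$-node. If that node is inner, $P$ advances $\tau$ there.

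Suppose there are infinitely many rounds, and let $j$ be the least anchor depth that occurs infinitely often. Eventually all anchors have depth at least $j$. From then on, the node $u$ at depth $j$ of the current branch is fixed, and all exit colours lie in $C_u$. The node $u$ is the anchor infinitely often, so $C_u$ is winning for $P$. By Lemma A.1, $P$ wins. ∎

**Proof of Lemma 3.3.** Only calls at $s\in W\cup\{s_0\}$ depend on the hidden data. One probe decides whether a given set is an offer. Consider a sub-RMDP with state set $V\ni s$ and a target $B\subseteq V$. Let $F$ be the set of states removed by deletions, and $G$ the set removed by restrictions.

*Case I.* The action *restart* is independent of the hidden data. Since the offers are upward closed, the supports of *go* are exactly the offers.

As long as *go* survives, the remaining part of $N$ is one of its supports, so deleting any state of that part removes it. Hence *go* survives if and only if $F\cap N=\varnothing$ and $V\cap N$ is an offer. In that case its supports are the offers inside $V$. All of them meet $B$ if and only if $(V\setminus B)\cap N$ is not an offer. Some support meets $B$ if and only if $B\cap N\ne\varnothing$. So two probes answer either force call.

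For $\mathit{first}(s,\theta)$, let $j$ be the least even value of $\theta$ on $N$. If there is none, all levels of *go* are odd. Otherwise, *go* has a distribution of even level if and only if $\{t\in N:\theta(t)\ge j\}$ is an offer.

*Case II.* The action for $U$ survives if and only if $U\cap F=\varnothing$ and $U\cap V\ne\varnothing$. Its uncertainty set is then $\Delta(U\cap V)$. So some surviving action has all its successors in $B$ if and only if $B\cap N\ne\varnothing$ and $(B\cup G)\cap N$ is an offer. This property is $\mathit{force}_{\mathscr A}(s,B)$, and it is also the negation of $\mathit{force}_{\mathscr E}(s,V\setminus B)$.

Finally, $\mathit{first}(s,\theta)$ holds if and only if $\{t\in N:\theta(t)\text{ is odd}\}$ is an offer. ∎

## B. Proofs of Lemma 3.4 and Theorems 3.5 and 3.6

**Proof of Lemma 3.4.** Let $q=br^2$. Call a hit *fresh* if it discloses a new entry of some sequence. We count the executions with $j$ fresh hits that disclose $L$ entries in total. Such an execution is determined by three pieces of data:

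- the times of the fresh hits, with at most $\binom qj$ possibilities;
- the number of new entries at each fresh hit, with $\binom{L-1}{j-1}$ possibilities;
- the entries themselves.

Indeed, the answers to all other probes follow from earlier disclosures, and the bits follow from the rule.

At a fresh hit, all new entries except the last lie in the probed set $X$, which has size at most $r$. The last is either the probed state or, for a probe at the hub, the one remaining element of $X$. So there are at most $r^{L-j}$ possibilities for the entries.

Each such execution prescribes $L$ entries of the random sequences. Since $|W|=12r$, it has probability at most $(11r)^{-L}$.

For $L\ge br$, we have $q\le rL$, and so $\binom qj\le r^jL^j/j!\le r^je^L$. The probability of disclosing exactly $L$ entries is therefore at most
$$
\sum_{j=1}^L\binom{L-1}{j-1}\,r^Le^L\,(11r)^{-L}=\frac12\Big(\frac{2e}{11}\Big)^L\le2^{-L-1}.
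$$
Disclosing $b$ bits requires $L\ge br$. Summing over these $L$ gives $2^{-br}$. ∎

**Proof of Theorem 3.5.** We have $r\ge4$ and $12r+\kappa^2+\kappa+1\le n$. Use the construction of Section 3.1, padded with unreachable absorbing states. If $\varnothing\notin\mathcal F$, Case I applies and each state has at most two actions. By Lemmas 3.2 and 3.3, an algorithm with $c$ calls finds the winner of the tree game with at most $2c$ probes.

*(Deterministic Complexity)* We set the bits by the usual adversary for read-once formulas. When a leaf is disclosed, find its lowest ancestor that still has an undisclosed leaf below it. Assign the disclosed leaf to the opponent of that ancestor's owner. The very last leaf is assigned arbitrarily.

By induction, every fully disclosed subtree whose parent is not fully disclosed is lost by the parent's owner. So, as long as some leaf is undisclosed, assigning all undisclosed leaves to either player makes that player win.

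Suppose that $2c\le\ell r^2$. By Lemma 3.4 with $b=\ell$, some choice of sequences leaves a bit undisclosed. The two completions just described give the same oracle answers and opposite winners. The algorithm is wrong on one of them.

*(Randomized Complexity)* The majority of three runs uses at most $6c$ probes and has error at most $7/27$. Let $b=\lfloor6c/r^2\rfloor+1$.

To evaluate the tree game on an input $z$, sample the sequences and simulate this algorithm, reading $z_\lambda$ when it is disclosed. Give up instead of reading a $b$-th bit. Applying Lemma 3.4 for each outcome of the algorithm's coins bounds the total error by $7/27+2^{-4}<1/3$. Hence $R(\mathcal F)\le b-1\le6c/r^2$. ∎

**Proof of Theorem 3.6.** We use the folklore fact that a cardinality threshold remains a weighted threshold when one boundary point is flipped.

Permuting the Rabin pairs acts transitively on the leaves, so all sets $B_\lambda$ have the same size $b$. By Lemma 3.1, $0<b<|\mathcal D|$. Use Case I without work states, and redefine *go* at the hub as follows.

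In the *base instance*, every gate has weight $w(D)=b$. In *instance $\lambda$*, the gates of $B_\lambda$ have weight $b+1$ instead. The uncertainty set is the $L_1$ ball in $\Delta(\mathcal D)$ with centre $\bar p=w/w(\mathcal D)$ and radius $2(b^2+b-1)/w(\mathcal D)$.

A distribution with support $U$ has distance at least $2\bar p[\mathcal D\setminus U]$ from $\bar p$. Equality holds for $\bar p$ conditioned on $U$. So the supports are the offers of the monotone function
$$
f(Y)=1\iff w(Y)\ge b^2+b.
$$
In the base instance, $f(Y)=1$ if and only if $|Y|>b$. In instance $\lambda$, the function changes only at $Y=B_\lambda$.

If $f(B_\lambda)=0$, the environment can avoid $B_\lambda$. If $f(B_\lambda)=1$, every distribution in the ball gives $B_\lambda$ probability at least $1/w(\mathcal D)$. So the proof of Lemma 3.2 applies with $z_\lambda=f(B_\lambda)$. The hub has value 0 in the base instance and is almost-sure winning in each of the other $k!$ instances.

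On the base instance, an algorithm must therefore probe each $B_\lambda$ with probability at least $1/3$. The proof of Lemma 3.3 uses only the supports of *go*, so each call again costs at most two probes. Hence at least $k!/6$ calls are needed. ∎

## C. Proofs of Lemmas 4.1–4.3

**Proof of Lemma 4.1.** Write $p=p(s,\lambda)$.

*(Monotonicity)* The statement for the environment is the contrapositive of the statement for the agent. For the agent, fix $\delta$. Its truncated level is the minimum of a list consisting of $p+1$ and the values $\theta'(t)$ for $t\in\operatorname{supp}\delta$. Suppose this minimum $j$ is odd, and raise the entries in the order $\preceq_{\mathscr A}$. Some entry is still odd and at most $j$. Every even entry comes from an even entry that was no larger, so it exceeds $j$. The minimum stays odd.

*(Simulation)* Let $T_j=\bar\theta^{-1}(j)$ and $\mathcal M_0=\mathcal M$. For $j\le p$, obtain $\mathcal M_{j+1}$ from $\mathcal M_j$ by removing $T_j$. Use a deletion if $j$ is even and a restriction if $j$ is odd. Since $s\in T_{p+1}$, the state $s$ is never removed.

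By induction, an action of $s$ survives in $\mathcal M_j$ if and only if it has no distribution of even level below $j$ and has some distribution of level at least $j$. Its remaining distributions are those of level at least $j$.

So, for odd $j$, the call $\mathit{force}_{\mathscr A}(s,T_j)$ in $\mathcal M_j$ is true if and only if some action has only odd levels, the largest being $j$. The agent wins the test if and only if this holds for some odd $j\le p+1\le h+2$. ∎

**Proof of Lemma 4.2.** We prove a stronger statement. Let $v$ be a node of depth $j$, let $U\subseteq\mathcal S$, and let $\gamma$ assign levels to $\mathcal S\setminus U$. A $P$-certificate for $(v,U,\gamma)$ is defined on the subtree of $v$ and has its domain inside $U$. Depths and anchors still refer to the whole tree. In its demands:

- states outside $U$ get their level from $\gamma$;
- states of $U$ outside the domain get whichever of $j$ and $j+1$ is bad for $P$.

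We claim that the two players have valid certificates for $(v,U,\gamma)$ whose domains partition $U$. The lemma is the case of the root with $U=\mathcal S$.

We use induction on the height of the subtree. Let $P$ own $v$, and start with $X=\varnothing$. In iteration $i=1,2,\dots$, put $U'=U\setminus X$, and extend $\gamma$ to $\gamma'$ by giving level $j$ to $X$. Look for a nonempty set $X'\subseteq U'$ as follows.

- If $v$ is inner, apply the induction hypothesis to $(w,U',\gamma')$ for every child $w$. If one of the resulting $P$-certificates has a nonempty domain, let $X'$ be that domain. Its states choose $w$ and keep their data in the subtree of $w$.
- If $v$ is a leaf, extend $\gamma'$ to $\theta$ by the value $\infty$ on $U'$. Let $X'$ consist of the states $s\in U'$ for which $P$ wins $(s,v,\theta)$.

Give the states of $X'$ rank $i$ at $v$, and add them to $X$. Stop when no nonempty $X'$ is found. This defines a $P$-certificate whose domain is the final set $X$, with ranks at most $n$.

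To check validity, take a state added in iteration $i$. Its demands give level $j$ to the states added earlier, as $\gamma'$ does. They give level $j+1$ to $U'\setminus X'$. If $v$ is inner, they are therefore the demands of the valid certificate for $(w,U',\gamma')$. If $v$ is a leaf, truncation identifies $j+1$ with $\infty$, so the demand is equivalent to the test that $P$ won.

Now consider the last iteration, and let the domain of $Q$ be $U'$. The demands of $Q$ must give level $j$ to $X$, as $\gamma'$ does. If $v$ is inner, $Q$ has a valid certificate with domain $U'$ for every child, and together these form the required certificate. If $v$ is a leaf, the demands of $Q$ are the tests of the last iteration, all of which $Q$ won. ∎

**Proof of Lemma 4.3.** Let $e$ be a valid $P$-certificate. Let $\eta>0$ be the least nonzero coordinate of a vertex of an uncertainty set.

*The policy.* Player $P$ keeps a $Q$-selector $\tau$ in memory. The current state $s_i\in\operatorname{dom}(e)$ uses exactly one leaf $\lambda_i$ compatible with $\tau$. Let $(s_i,\lambda_i,\theta_i)$ be its demand, and let $p_i=p(s_i,\lambda_i)$. Levels of distributions below refer to $\bar\theta_i$.

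If $P$ is the agent, it plays an action whose distributions all have odd level. We regard the environment's reply as a lottery over vertices, which does not change the law of the run.

If $P$ is the environment, it replies with a vertex of even level. One exists, because the level of a convex combination with positive weights is the least level of its components.

After the move, $P$ advances $\tau$ at the anchor of $\chi(s_i)$ on $\lambda_i$, provided that this anchor is an inner $Q$-node. If the run leaves $\operatorname{dom}(e)$, $P$ plays arbitrarily.

In both cases, step $i$ uses a vertex $\delta_i$ whose level $m_i$ is good for $P$. Call a run *fair* if every state that lies in infinitely many of the supports of the $\delta_i$ is visited infinitely often. Since $\eta>0$, the conditional Borel–Cantelli lemma shows that almost every run staying in $\operatorname{dom}(e)$ is fair.

**Claim 1.** *Player $P$ wins every fair run that stays in $\operatorname{dom}(e)$.*

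Let $m=\liminf m_i$, which is good for $P$. Discard a prefix so that all $m_i\ge m$ and every visited state recurs. Then $p_i\ge m-1$ and $\theta_i(s_{i+1})\ge m$.

It follows that $\tau$ never changes at depths up to $m-2$, and that $s_i$ and $s_{i+1}$ have equal ranks at those depths on the branch to $\lambda_i$. If $m\ge1$, all these branches therefore pass through one node $u$ of depth $m-1$, and $\chi(s_i)\subseteq C_u$ for all $i$. The node $u$ is owned by $Q$, so $C_u$ is winning for $P$. If $p_i=m-1$ infinitely often, Lemma A.1 proves the claim.

We show that the remaining case, which includes $m=0$, is impossible. In that case, eventually $p_i\ge m$. So $\tau$ stops changing above depth $m$, and the branches eventually pass through one $P$-node $v$ of depth $m$. Call a later step $i$ *minimal* if $s_i$ has the least rank at $v$ among the recurring states.

Suppose a minimal step has $m_i=m$. Since $p_i+1>m$, the support of $\delta_i$ contains a state $t$ with $\theta_i(t)=m$. Since $m$ is good for $P$, the state $t$ has a lower rank at $v$ than $s_i$, and so it does not recur. By fairness, this happens only finitely often.

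Every sufficiently late minimal step thus has $m_i\ge m+2$. Then $s_{i+1}$ has the same rank at $v$, so step $i+1$ is minimal too. Minimal steps occur infinitely often, so eventually all $m_i\ge m+2$. This contradicts the definition of $m$.

**Claim 2.** *From a state of $\operatorname{dom}(e)$, the run stays in $\operatorname{dom}(e)$ with probability 1 if $P$ is the agent, and with probability at least $\eta^n$ if $P$ is the environment.*

For the agent, states outside the domain have level 0, whereas $m_i\ge1$.

For the environment, if $m_i\ge2$, every possible successor lies in the domain and has the same rank at the root. If $m_i=0$, then with probability at least $\eta$ the successor lies in the domain and has a lower rank at the root. That rank can decrease fewer than $n$ times, which gives the bound $\eta^n$.

Both claims hold against every opposing policy, and the lemma follows. ∎

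## D. Proofs of Lemmas 4.4 and 4.5 and Theorem 4.6

**Lemma D.1.** *Let $L$ be a random subset of a nonempty finite set $V$, with $\Pr[L\ne\varnothing]\ge\beta|V|$. There is a nonempty $V'\subseteq V$ such that, for all $U\subseteq V'$,*
$$
\Pr[L\subseteq V'\text{ and }L\cap U\ne\varnothing]\ge\beta|U|.
$$

*Proof.* Let $g(X)=\Pr[\varnothing\ne L\subseteq X]$. Choose an inclusion-minimal nonempty $V'$ with $g(V')\ge\beta|V'|$. For nonempty $U\subseteq V'$, minimality and $g(\varnothing)=0$ give $g(V'\setminus U)\le\beta|V'\setminus U|$. The probability in question is $g(V')-g(V'\setminus U)\ge\beta|U|$. ∎

**Proof of Lemma 4.4.** We construct a branch $v_0,\dots,v_d=\lambda$ and nonempty sets $S_0\supseteq\dots\supseteq S_{d+1}$. For convenience, put $v_{d+1}=\lambda$. For each player $P$, we also construct decreasing random sets $K_j^P\subseteq S_j$, determined by $e_P$. We maintain two properties.

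- (I) The states of $K_j^P$ use $v_j$ in $e_P$. Their ranks agree at all $P$-nodes among $v_0,\dots,v_{j-1}$.
- (II) For all $U\subseteq S_j$, we have $\Pr[K_j^P\cap U\ne\varnothing]\ge\alpha_P(v_j)\,|U|/n$.

There is one exception: for $j=0$ and $P=\mathscr E$, we require (II) only for $U=S_0$.

*Initialization.* Apply Lemma D.1 to $L=\operatorname{dom}(e_{\mathscr A})$, $V=\mathcal S$ and $\beta=1/n$, and call the result $S_0$. Let $K_0^{\mathscr A}=\operatorname{dom}(e_{\mathscr A})$ if this domain lies in $S_0$, and let it be empty otherwise. Let $K_0^{\mathscr E}=\operatorname{dom}(e_{\mathscr E})\cap S_0$.

Property (II) holds for the agent by Lemma D.1. The two domains of a conflict intersect, so $K_0^{\mathscr E}$ is nonempty whenever $K_0^{\mathscr A}$ is. This gives (II) for the environment with $U=S_0$.

*Step.* Let $P$ own $v_j$. Let $K'$ consist of the states of $K_j^P$ with the least rank at $v_j$. By (II) with $U=S_j$,
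$$
\Pr[K'\ne\varnothing]\ge\alpha_P(v_j)\,|S_j|/n.
$$
If $v_j$ is a leaf, put $d=j$ and $L=K'$. Otherwise, by (I), all states of $K'$ choose the same child. The numbers $\alpha_P(w)$ over the children $w$ sum to $\alpha_P(v_j)$. So some child $v_{j+1}$ satisfies
$$
\Pr[K'\ne\varnothing\text{ and its states choose }v_{j+1}]\ge\alpha_P(v_{j+1})\,|S_j|/n.
$$
Let $L=K'$ on this event, and let $L=\varnothing$ otherwise.

Apply Lemma D.1 with $V=S_j$ and $\beta=\alpha_P(v_{j+1})/n$ to obtain $S_{j+1}$. Set
$$
K_{j+1}^P=\begin{cases}L&\text{if }L\subseteq S_{j+1},\\ \varnothing&\text{otherwise,}\end{cases}
\qquad\qquad K_{j+1}^Q=K_j^Q\cap S_{j+1}.
$$
Property (I) holds by construction. Property (II) holds for $P$ by Lemma D.1. It is inherited for $Q$, because $\alpha_Q(v_{j+1})=\alpha_Q(v_j)$. The exception at $j=0$ is harmless, since the environment owns the root.

*The test.* Choose any $s\in S_{d+1}$. Let $\theta(t)=\min\{j:t\notin S_j\}$, with $\theta(t)=\infty$ on $S_{d+1}$.

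Fix either player $P$. By (II), $s\in K_{d+1}^P$ with probability at least $\alpha_P(\lambda)/n$. On this event $s$ uses $\lambda$, so $e_P$ has a demand $(s,\lambda,\theta')$. It remains to check that $\theta'(t)\preceq_P\theta(t)$ for every state $t$. There are four cases.

1. *$t\notin K_0^P$.* Either $t\notin\operatorname{dom}(e_P)$, and $\theta'(t)$ is the worst level for $P$. Or $P=\mathscr E$ and $t\notin S_0$, and $\theta(t)=0$ is the best level for $P$.
2. *$t\in K_j^P\setminus K_{j+1}^P$, and $P$ owns $v_j$.* The ranks of $t$ and $s$ first differ at $v_j$, where $t$ has the higher rank. So $\theta'(t)=j+1$, which is bad for $P$. Since $t\in S_j$, we have $\theta(t)\ge j+1$. Every such level is at least as good for $P$ as $j+1$.
3. *$t\in K_j^P\setminus K_{j+1}^P$, and $Q$ owns $v_j$.* Then $t\in S_j\setminus S_{j+1}$. So $\theta(t)=j+1$, which is good for $P$. By (I), $\theta'(t)\ge j+1$. No such level is better for $P$ than $j+1$.
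4. *$t\in K_{d+1}^P$.* Then $\theta'(t)=\theta(t)=\infty$. ∎

**Proof of Lemma 4.5.** Every state of the domain uses exactly one leaf compatible with $\tau$. For each state, record that leaf, or record that the state is outside the domain. There are at most $(\ell+1)^n$ possibilities.

List the domain in lexicographic order of the rank sequences along these branches. There are at most $n^n$ lists. For each pair of neighbours in the list, record the depth at which their ranks first differ, or $\infty$. There are at most $(h+3)^n$ possibilities.

Any two states of the domain follow the same branch until their ranks differ. They first differ at the least depth recorded between them in the list, and the earlier state has the lower rank there. So the recorded data determine every demand in the view. ∎

**Proof of Theorem 4.6.** *(Oracle Complexity)* There are finitely many certificates and $\Phi$ is continuous, so a maximizer exists in each iteration. By Lemma 4.5,
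$$
0\le\Phi\le2n\ln\big(n(\ell+1)(h+3)\big). \tag{2}
$$
Let $\mu$ and $\mu'$ be the maximizers in two consecutive iterations. Suppose that the test in the first of them has leaf $\lambda$ and is lost by $P$. We show that $\Phi(\mu)-\Phi(\mu')\ge1/(\ell n)$.

For distributions $q,q'$ and $0<\varepsilon<1$, write $q^\varepsilon=(1-\varepsilon)q+\varepsilon q'$. With $\mathrm{KL}$ denoting relative entropy, expanding the definitions gives
$$
H(q^\varepsilon)=(1-\varepsilon)\big[H(q)+\mathrm{KL}(q\,\|\,q^\varepsilon)\big]+\varepsilon\big[H(q')+\mathrm{KL}(q'\,\|\,q^\varepsilon)\big]. \tag{3}
$$
Let $q_\tau$ and $q'_\tau$ be the laws of $\operatorname{view}_\tau(e_P)$ under $\mu$ and $\mu'$. The mixture $\mu^\varepsilon=(1-\varepsilon)\mu+\varepsilon\mu'$ is feasible in the first iteration. Apply (3) to each term of $\Phi$, and drop the nonnegative divergences that we do not need:
$$
\Phi(\mu)\ \ge\ \Phi(\mu^\varepsilon)\ \ge\ (1-\varepsilon)\Phi(\mu)+\varepsilon\,\Phi(\mu')+\varepsilon\,\mathbb E_\tau\,\mathrm{KL}(q'_\tau\,\|\,q_\tau^\varepsilon).
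$$
Hence $\Phi(\mu)-\Phi(\mu')\ge\mathbb E_\tau\,\mathrm{KL}(q'_\tau\,\|\,q_\tau^\varepsilon)$.

The leaf $\lambda$ is compatible with $\tau$ with probability $\alpha_Q(\lambda)$. For such $\tau$, the view of a certificate determines whether the test threatens it. The threatened views have mass 0 under $q'_\tau$. By Lemma 4.4, they have mass $x\ge(1-\varepsilon)\alpha_P(\lambda)/n$ under $q_\tau^\varepsilon$. Therefore
$$
\mathrm{KL}(q'_\tau\,\|\,q_\tau^\varepsilon)\ge-\ln(1-x)\ge x.
$$
Letting $\varepsilon\to0$ and using (1), we obtain
$$
\Phi(\mu)-\Phi(\mu')\ge\frac{\alpha_Q(\lambda)\,\alpha_P(\lambda)}{n}=\frac1{\ell n}.
$$
Together with (2), this gives the stated number of tests. Lemma 4.1 gives the cost of each test.

*(Correctness)* By Lemmas 4.2 and 4.3, there is a valid agent certificate whose domain $W^*$ is both the almost-sure winning region and the set of states of value 1. There is also a valid environment certificate with domain $\mathcal S\setminus W^*$. By Lemma 4.1, neither is ever removed.

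The first certificate shows that the output contains $W^*$. At termination, no surviving agent certificate conflicts with the second, so the output is contained in $W^*$. ∎
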